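# The Capacity of Quantized and Continuous Perceptrons with Arbitrary Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

How many random examples can one neuron fit if its margins must lie in a prescribed set, or follow a prescribed distribution? The answer is known for a few constraints, such as nonnegative margins or symmetric intervals. For a general constraint, the existing bounds do not give its order of magnitude. We determine this capacity for Gaussian inputs up to an absolute constant factor, at every weight precision from one bit to real numbers. The answer is an explicit first-moment bound, taken over all smoothing scales. For binary weights, the ordinary first-moment bound is correct within a factor 3.43 for every Borel constraint. For real weights, we characterize the one-dimensional projections of a Gaussian point cloud up to a constant factor in the sample size, and we find the exact radius of the largest Kullback–Leibler ball of such projections. The main tool is a random subset sum theorem that holds for any target set in any dimension.

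## 1 Introduction

Storage capacity is one of the oldest measures of the expressive power of a neuron (Cover, 1965; Gardner, 1988). Let $g_1,\dots,g_n$ be independent standard Gaussian vectors in $\mathbb R^d$, with random labels absorbed into their signs. A unit weight vector $\theta$ *stores* them under the constraint $U\subseteq\mathbb R$ if every margin $\langle g_i,\theta\rangle$ lies in $U$. The capacity is the largest density $\alpha=n/d$ at which such a vector exists with high probability.

A closely related question prescribes the empirical distribution of the margins. It governs the best training loss on random labels. It also describes which patterns projection pursuit can find in pure noise. Bickel et al. (2018) and Montanari and Zhou (2022) asked which distributions are attainable at a given density, and proved inner and outer bounds that do not match.

The exact results on these questions treat one special constraint at a time. The results for general constraints give solutions below a density that depends on the regularity of the constraint. To our knowledge, no formula was known to give the capacity of every constraint within a constant factor, for either binary or real weights. Intermediate precisions have been studied mainly by the replica method (Gutfreund and Stein, 1990; Baldassi et al., 2016).

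| Paper | General constraints | Binary | $b$ bits | Real | Threshold located |
|---|:-:|:-:|:-:|:-:|---|
| Shcherbina and Tirozzi (2003) | ✗ | ✗ | ✗ | ✓ | exactly |
| Ding and Sun (2019); Huang (2024) | ✗ | ✓ | ✗ | ✗ | exactly, given numerical conditions |
| Perkins and Xu (2021); Abbe et al. (2021) | ✗ | ✓ | ✗ | ✗ | exactly |
| Bolthausen et al. (2022); Nakajima and Sun (2023) | ✓ | ✓ | ✗ | ✗ | ✗ |
| Bickel et al. (2018); Montanari and Zhou (2022) | ✓ | ✗ | ✗ | ✓ | inner and outer bounds |
| This paper | ✓ | ✓ | ✓ | ✓ | up to an absolute constant |

*Table 1: Rigorous results on the storage problem. The exact results are more precise than ours for the constraints they cover.*

**Our contributions.** Let $\gamma=N(0,1)$. For a law $P$ on $\mathbb R$, let $P_\rho$ be the law of $\rho Y+\sqrt{1-\rho^2}\,\xi$, where $Y\sim P$ and $\xi\sim\gamma$ are independent. For $b\in\{1,2,\dots,\infty\}$, define

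$$
\Psi_b(P)=\sup_{0<\rho<1}\ \frac{\mathrm{KL}(P_\rho\,\|\,\gamma)}{\min\left\{b\log 2,\ \frac12\log\frac1{1-\rho^2}\right\}},
\qquad
\Psi_b(U)=\inf_{P:\,P(U)=1}\Psi_b(P). \tag{1}
$$

The numerator is the cost per example of producing $P$ at resolution $\sqrt{1-\rho^2}$. The denominator is the entropy per weight available at that resolution.

**Theorem** (Informal version of Theorem 4). *With $b$-bit weights, the capacity of a margin distribution $P$ lies between $c/\Psi_b(P)$ and $1/\Psi_b(P)$, where $c>0$ is an absolute constant. The same holds with $\Psi_b(U)$ for a union of intervals $U$.*

We obtain more explicit results in three cases:

1. For binary weights and every Borel set $U$, the capacity lies between $(2/\pi^2)/\log(1/\gamma(U))$ and $\log 2/\log(1/\gamma(U))$.
2. For real weights, every $P$ with $\mathrm{KL}(P\|\gamma)<1/(2\alpha)$ is attainable, and this radius is optimal.
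3. For margin $-k$ with $k\ge2$, the $b$-bit capacity has order $\min\{b,\log k\}/\Phi(-k)$, where $\Phi$ is the Gaussian distribution function.

**Paper organization.** Section 2 discusses earlier work. Section 3 proves the subset sum theorem. Section 4 applies it to perceptrons and derives the three special cases. Section 5 states what remains open. Three lemmas are proved in the appendices.

## 2 Related Work

For real weights, Cover (1965) found the capacity at margin zero. Shcherbina and Tirozzi (2003) proved Gardner's formula for positive margins. Montanari et al. (2024) found the asymptotic capacity for large negative margins.

For binary weights and margin zero, Kim and Roche (1998) proved that the capacity is positive. Ding and Sun (2019) and Huang (2024) matched the prediction of Krauth and Mézard (1989), subject to numerical conditions; see also Altschuler and Tikhomirov (2024). For a symmetric interval, the first-moment bound is exact (Aubin et al., 2019; Perkins and Xu, 2021; Abbe et al., 2021). For general constraints, Bolthausen et al. (2022) computed the free energy below a density that depends on the constraint. Nakajima and Sun (2023) and Altschuler (2023) proved sharp threshold and concentration results that do not locate the threshold.

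The study of exceptional projections goes back to Diaconis and Freedman (1984). The closest work to ours is Montanari and Zhou (2022). Their outer bounds involve Wasserstein distance, information dimension, and a KL–Wasserstein tradeoff that is also a first-moment bound over scales. Their second-moment inner bound requires finite $\chi^2$-divergence from $\gamma$. Montanari and Zhou (2024) conjectured a variational formula of Parisi type and studied which projections can be found efficiently.

**Random Subset Sum Problem (RSSP).** Lueker (1998) showed that the subset sums of $O(\log(1/\varepsilon))$ random numbers approximate a whole interval to accuracy $\varepsilon$. Da Cunha et al. (2023) reproved this by following the volume of the set of reachable targets. Turner et al. (2020) and Becchetti et al. (2022) studied vector versions in which the target is a small box. In our application the target is itself a set of reachable points, and we control nothing about it except its volume.

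## 3 Random Subset Sum with Arbitrary Targets

Throughout, $G$ is an $n\times d$ matrix of independent standard Gaussians, with rows $g_i$. We write $\gamma_n$ for the standard Gaussian measure on $\mathbb R^n$.

**Definition 1.** Given a set $Q$ of unit vectors in $\mathbb R^d$ and a Borel set $A\subseteq\mathbb R^n$, we say that $Q$ *hits* $A$ if $G\theta\in A$ for some $\theta\in Q$.

Write $\Theta_1=\{\pm1\}^d/\sqrt d$ and $\Theta_\infty=S^{d-1}$. Hitting $A$ with $\Theta_1$ is the signed form of the RSSP for the columns of $G$.

We use an extension of a theorem of Neeman (2014), which itself generalizes the noise stability inequality of Borell (1985).

**Lemma 1.** *Let $X_1,\dots,X_N$ be jointly Gaussian vectors, each with law $\gamma_n$, such that $\mathbb E X_iX_j^\top=c_{ij}I_n$. Let $Y_1,\dots,Y_N$ be jointly Gaussian, each with law $\gamma$, such that $\Sigma_{ij}:=\mathbb EY_iY_j\ge|c_{ij}|$. Then, for all Borel sets $B_i$,*

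$$
\mathbb P(X_i\in B_i\ \text{for all } i)\le \mathbb P\big(\Phi(Y_i)\le\gamma_n(B_i)\ \text{for all } i\big).
$$

Neeman's theorem is the case $c_{ij}=\Sigma_{ij}\ge0$. His computation also gives the extension, as we show in Appendix A.

Let $W$ be a $d\times d$ matrix of independent standard Gaussians, and put

$$
\mathcal E(Q)=\frac1{\sqrt2}\,\mathbb E\sup_{\theta\in Q}\theta^\top W\theta .
$$

**Theorem 2.** *Let $Q\subseteq S^{d-1}$ be compact. If $\gamma_n(A)\ge e^{-L}$ and $\sqrt{2L}\le\mathcal E(Q)$, then $Q$ hits $A$ with probability at least*

$$
1-\exp\Big(-\tfrac12\big(\mathcal E(Q)-\sqrt{2L}\big)^2\Big).
$$

*Proof.* By exhausting a countable dense subset, we may assume that $Q$ is finite. The vectors $X_\theta=G\theta$ have $c_{\theta\theta'}=\langle\theta,\theta'\rangle$. Take $\xi\sim\gamma$ independent of $W$, and set $Y_\theta=(\xi+\theta^\top W\theta)/\sqrt2$. Then

$$
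\mathbb EY_\theta Y_{\theta'}=\frac{1+\langle\theta,\theta'\rangle^2}{2}\ge|\langle\theta,\theta'\rangle| .
$$

We also have $\gamma_n(A^c)\le1-e^{-L}\le\Phi(\sqrt{2L})$. By Lemma 1, the probability of missing $A$ is at most $\mathbb P(\max_\theta Y_\theta\le\sqrt{2L})$. This maximum has mean $\mathcal E(Q)$, and each $Y_\theta$ has variance one. Gaussian concentration gives the bound. ∎

For the sphere, the supremum is the top eigenvalue of $(W+W^\top)/2$, so $\mathcal E(\Theta_\infty)=(1+o(1))\sqrt d$.

For the cube, $\mathcal E(\Theta_1)=(\mathsf P_*+o(1))\sqrt d$, where

$$
\mathsf P_*=\lim_{d\to\infty} d^{-3/2}\,\mathbb E\max_{\sigma\in\{\pm1\}^d}\sum_{i<j}W_{ij}\sigma_i\sigma_j
$$

is the ground-state energy of the Sherrington–Kirkpatrick model. The limit exists (Guerra and Toninelli, 2002) and is at least $2/\pi$ (Aizenman et al., 1987). Numerically $\mathsf P_*\approx0.763$, but our proofs use only the lower bound.

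**Corollary 3.** *Put $\lambda_1=\mathsf P_*^2/2\ge2/\pi^2$ and $\lambda_\infty=1/2$. Let $b\in\{1,\infty\}$ and $0<\lambda<\lambda_b$. There is $\eta>0$ such that the following holds for all large $d$, uniformly in $n$ and $A$: if $\gamma_n(A)\ge e^{-\lambda d}$, then $\Theta_b$ hits $A$ with probability at least $1-e^{-\eta d}$.*

The halfspace $\{y:y_1\ge t\}$ is hit by the sphere only if $\|g_1\|_2\ge t$, and by the cube only if $\|g_1\|_1\ge t\sqrt d$. Hence $\lambda_\infty$ is optimal, and $\lambda_1\approx0.291$ cannot be raised above $1/\pi\approx0.318$.

## 4 Quantization and Capacity

We let $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. "With high probability" means with probability tending to one. We write

$$
D(P)=\mathrm{KL}(P\|\gamma),\qquad \ell(\rho)=\tfrac12\log\tfrac1{1-\rho^2},\qquad \mathrm{ent}(x)=x\log x-x+1 .
$$

Thus $D(P)=\int\mathrm{ent}(f)\,d\gamma$ when $P$ has density $f$ with respect to $\gamma$.

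The Gaussian noise operator, in any dimension, is $T_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}\,\xi)$. It satisfies $T_\rho T_\tau=T_{\rho\tau}$. For a finite measure $\nu$ on $\mathbb R$, put

$$
T_\rho\nu(x)=\int K_\rho(x,y)\,\nu(dy),\qquad
K_\rho(x,y)=\frac1{\sqrt{1-\rho^2}}\exp\Big(\frac{x^2}2-\frac{(x-\rho y)^2}{2(1-\rho^2)}\Big).
$$

Then $T_\rho P$ is the density of $P_\rho$ with respect to $\gamma$, and $T_\rho(f\gamma)=T_\rho f$. Norms of functions are taken under the Gaussian measure. We use three classical facts.

- **Entropy contraction** (Gross, 1975): $D(P_\rho)\le\rho^2D(P)$.
- **Hypercontractivity** (Nelson, 1973): $\|T_\tau f\|_2\le\|f\|_{1+\tau^2}$.
- **Reverse hypercontractivity** (Borell, 1982): if $f\ge0$, $q<p<1$ and $\tau^2\le\frac{1-p}{1-q}$, then $\|T_\tau f\|_q\ge\|f\|_p$.

The first fact and lower semicontinuity give $\sup_\rho D(P_\rho)=D(P)$. Therefore, for finite $b$,

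$$
\Psi_b(P)=\max\Big\{\Psi_\infty(P),\ \frac{D(P)}{b\log2}\Big\}. \tag{2}
$$

**Definition 2.** For finite $b$, the $b$-bit alphabet is $\mathcal A_b=\{\pm1,\pm3,\dots,\pm(2^b-1)\}$, and $\Theta_b=\{v/\|v\|:v\in\mathcal A_b^d\}$. Let $\widehat P_\theta$ be the empirical law of the coordinates of $G\theta$.

- A law $P$ is *attainable* if each of its weak neighborhoods contains some $\widehat P_\theta$ with $\theta\in\Theta_b$, with high probability.
- It is *excluded* if one of its weak neighborhoods contains no such $\widehat P_\theta$, with high probability.

An *interval set* is a nonempty union of disjoint closed intervals of positive length, possibly unbounded, only finitely many of which meet any bounded set.

**Theorem 4.** *Let $c=10^{-6}$, $b\in\{1,2,\dots,\infty\}$ and $\alpha>0$.*

1. *A law $P$ on $\mathbb R$ is attainable if $\alpha\Psi_b(P)<c$, and excluded if $\alpha\Psi_b(P)>1$.*
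2. *Let $U$ be an interval set. With high probability, $\Theta_b$ hits $U^n$ if $\alpha\Psi_b(U)<c$, and misses it if $\alpha\Psi_b(U)>1$.*

**Remark 1.** The law $P$ is arbitrary. It need not be centered or have a density. For finite $b$, the proof of part 2 applies to every nonempty closed set $U$.

**Remark 2.** We have not optimized $c$. The constant $1$ cannot be lowered, as Section 4.1 shows.

The upper bounds come from the following lemma, proved in Appendix C.

**Lemma 5** (First moment at every scale). *If $\alpha\Psi_b(P)>1$, then $P$ is excluded.*

For the lower bounds we use a second moment. This requires $L^2$ estimates, whereas $\Psi_b$ controls only entropies. The next lemma, proved in Appendix B, converts one into the other. Both of its bounds are linear in the entropy, which is what keeps $c$ independent of $P$.

**Lemma 6** (Reweighting). *Let $P$ be a law on $\mathbb R$, let $0<\beta\le1/4$, and define $\rho$ by $\sqrt{1-\rho^2}=\beta^2/16$. Suppose that $H=D(P_\rho)$ is finite. There is a function $w:\mathbb R\to(0,1]$ such that*

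$$
\int\log\frac1w\,dP\le H,\qquad
\|T_{\sqrt q}(wP)\|_2^2\le1+196H\quad\text{for }0\le q\le1-3\beta .
$$

Even after reweighting, our bound on the second moment exceeds the squared first moment by an exponential factor. We therefore apply it to only half of the weights. It shows that the residuals which this half can correct form a set of Gaussian measure at least $e^{-d/10}$. The other half then solves a subset sum problem with that set as its target.

**Proposition 7.** *Let $b<\infty$, $\kappa>0$ and $\alpha\kappa<10^{-6}$. Let $P$ have density $f$ with respect to $\gamma$, with $\Psi_\infty(P)\le\kappa$. Let $U$ be a Borel set with $P(U)\ge\max\{1/3,e^{-\kappa}\}$, and suppose that $\widetilde P=P(\cdot\mid U)$ satisfies $D(\widetilde P)\le b\kappa$. If $A_n\subseteq\mathbb R^n$ are Borel sets with $\widetilde P^{\otimes n}(A_n)\to1$, then $\Theta_b$ hits $A_n$ with high probability.*

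*Proof.* Take $d$ large. Put $m=\lfloor d/2\rfloor$ and $\Delta=2022\kappa n$, so that $\Delta\le d/400$.

**Step 1: Truncating the density.** For $1\le j\le b$, apply Lemma 6 with $\beta=4^{-j}/6$, and call the resulting function $w_j$. The corresponding entropy is at most $\kappa\log(576\cdot16^j)\le10j\kappa$. Consequently,

$$
\int\log\frac1{w_j}\,d\widetilde P\le30j\kappa,\qquad
\int\log f\,d\widetilde P=D(\widetilde P)+\log P(U)\le b\kappa .
$$

Let $\mathcal T$ be the set of $y\in A_n\cap U^n$ such that

$$
\sum_i\log f(y_i)\le2b\kappa n,\qquad
\sum_i\log\frac1{w_j(y_i)}\le31j\kappa n\quad(1\le j\le b).
$$

By the law of large numbers, $\widetilde P^{\otimes n}(\mathcal T)\to1$. The function $\mathbf f(y)=\mathbf 1_{\mathcal T}(y)\prod_if(y_i)$ has integral $P(U)^n\widetilde P^{\otimes n}(\mathcal T)$, so

$$
\tfrac12e^{-\kappa n}\le\|\mathbf f\|_1\le1. \tag{3}
$$

For $q\in[0,1]$, let $S(q)=\|T_{\sqrt q}\mathbf f\|_2^2$. This equals $\mathbb E\,\mathbf f(X)\mathbf f(X')$ when $X,X'$ are standard Gaussian vectors with $\mathbb EXX'^\top=qI_n$. We have $\mathbf f(y)\le e^{31j\kappa n}\prod_i(w_jf)(y_i)$, so Lemma 6 gives

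$$
S(q)\le e^{62j\kappa n}(1+1960j\kappa)^n\le e^{j\Delta}\qquad\text{for }q\le1-\tfrac12 4^{-j},\ \ j\le b. \tag{4}
$$

Moreover, for every $q$,

$$
S(q)\le\|\mathbf f\|_\infty\|\mathbf f\|_1\le e^{b\Delta}. \tag{5}
$$

**Step 2: Splitting the weights.** The squared norm takes at most $4^bm$ values on $\mathcal A_b^m$. Hence there is a set $V\subseteq\mathcal A_b^m$ of vectors of equal norm with $|V|\ge2^{bm}/(4^bm)$.

We use the weight vectors $(v,(2^b-1)\sigma)$ with $v\in V$ and $\sigma\in\{\pm1\}^{d-m}$. They have a common norm, at most $2^b\sqrt d$. After normalization they take the form

$$
\theta=\Big(u,\ \sqrt{1-r^2}\,\frac{\sigma}{\sqrt{d-m}}\Big),\qquad \|u\|=r,\quad 0<r^2\le\tfrac12 .
$$

Let $u,u'$ correspond to independent uniform elements $v,v'$ of $V$. We claim that

$$
\mathbb P(\|u-u'\|\le t)\le(6t)^m\qquad\text{for }t\ge2^{-b}. \tag{6}
$$

On this event, $(v-v')/2$ is an integer vector of norm at most $t2^b\sqrt{3m}/2$. The unit cubes centered at such vectors lie in a ball of radius $1.37\,t2^b\sqrt m$. A ball of radius $R$ in $\mathbb R^m$ has volume at most $(2\pi eR^2/m)^{m/2}$, so there are at most $(5.7\,t2^b)^m$ such vectors. Dividing by $|V|$ proves (6) for large $m$.

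Write $G=(G_1,G_2)$, where $G_1$ has $m$ columns, and define

$$
Z(x)=\mathbb E_u\,\mathbf f\big(G_1u+\sqrt{1-r^2}\,x\big),\qquad A'=\{x\in\mathbb R^n:Z(x)>0\}.
$$

If $G_2\sigma/\sqrt{d-m}\in A'$ for some $\sigma$, then $\Theta_b$ hits $A_n$.

**Step 3: Bounding the second moment of $Z$.** Put $t=\|u-u'\|$. If $x\sim\gamma_n$, the arguments of $\mathbf f$ for $u$ and $u'$ are standard Gaussian vectors with correlation $1-t^2/2\ge0$. Hence

$$
\mathbb E\|Z\|_2^2=\mathbb E_{u,u'}\,S(1-t^2/2).
$$

If $b\le4$, this is at most $e^{4\Delta}$ by (5).

Suppose that $b\ge5$. By (4), the pairs with $t\ge2^{-4}$ contribute at most $e^{4\Delta}$. For $5\le j\le b$, consider the pairs with $2^{-j}\le t<2^{1-j}$, and include those with $t<2^{-b}$ in the class $j=b$. In class $j$ we have $S\le e^{j\Delta}$, by (4) and (5). By (6), this class has probability at most $(12\cdot2^{-j})^m\le2^{-jm/4}$.

In both cases,

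$$
\mathbb E\|Z\|_2^2\le e^{4\Delta}+\sum_{j\ge5}e^{j\Delta}2^{-jm/4}\le2e^{4\Delta}.
$$

By Markov's inequality, $\|Z\|_2^2\le2ne^{4\Delta}$ with high probability.

**Step 4: Bounding the mass of $Z$.** Let $\mathbf g=T_{\sqrt r}\mathbf f$. Since $r\le7/8$, (4) gives $\|\mathbf g\|_2^2=S(r)\le e^\Delta$. Since $r\le5/7$, reverse hypercontractivity applies with exponents $\pm1/6$. Combining it with Hölder's inequality and (3),

$$
\|T_r\mathbf f\|_{-1/6}\ge\|\mathbf g\|_{1/6}\ge\frac{\|\mathbf g\|_1^{11}}{\|\mathbf g\|_2^{10}}\ge 2^{-11}e^{-11\kappa n-5\Delta}=:\Lambda .
$$

Now $\|Z\|_1=\mathbb E_u\,T_r\mathbf f(G_1u/r)$, and $G_1u/r\sim\gamma_n$ for each $u$. Convexity of $x\mapsto x^{-1/6}$ gives $\mathbb E\|Z\|_1^{-1/6}\le\Lambda^{-1/6}$. Thus $\|Z\|_1\ge\Lambda/n$ with probability at least $1-n^{-1/6}$.

**Step 5: Solving the remaining subset sum problem.** On the events of Steps 3 and 4, Cauchy–Schwarz gives

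$$
\gamma_n(A')\ge\frac{\|Z\|_1^2}{\|Z\|_2^2}\ge\frac{e^{-22\kappa n-14\Delta}}{2^{23}n^3}\ge e^{-15\Delta}\ge e^{-(d-m)/5}.
$$

The set $A'$ depends only on $G_1$, and $1/5<2/\pi^2$. Condition on $G_1$ and apply Corollary 3 to $G_2$. With high probability, the required $\sigma$ exists. ∎

*Proof of Theorem 4.*

**Upper bounds.** Part 1 is Lemma 5. For part 2, note that $\|G\|_{\rm op}\le(2+\alpha^{-1/2})\sqrt n$ with high probability. On this event, if $G\theta\in U^n$, then $\widehat P_\theta$ belongs to the set of laws supported on $U$ with second moment at most $(2+\alpha^{-1/2})^2$. This set is weakly compact. If $\alpha\Psi_b(U)>1$, each of its elements is excluded. A finite subcover and a union bound finish the argument.

**Lower bounds for finite $b$.** Choose $\kappa$ with $\Psi_b(P)<\kappa<c/\alpha$. By (2), $\Psi_\infty(P)\le\kappa$ and $D(P)\le b\kappa$. For part 1, apply Proposition 7 with $U=\mathbb R$, taking $A_n$ to be the set of vectors whose empirical law lies in a given open neighborhood of $P$. For part 2, choose $P$ supported on $U$ with $\alpha\Psi_b(P)<c$, and take $A_n=U^n$.

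**Lower bounds for $b=\infty$.** Choose $\kappa$ with $\Psi_\infty(P)<\kappa<c/\alpha$. For every $\rho<1$ we have $D(P_\rho)<\infty$ and $\Psi_\infty(P_\rho)\le\Psi_\infty(P)$. By the previous case, $P_\rho$ is attainable at a large enough finite precision, and hence on the sphere. Letting $\rho\to1$ proves part 1.

For part 2, take such a $P$ supported on $U$. We first show that

$$
P(\Gamma)\le\Psi_\infty(P)\qquad\text{for every countable set }\Gamma. \tag{7}
$$

It suffices to treat finite $\Gamma$. Let $s=\sqrt{1-\rho^2}$ and $E=\rho\Gamma+[-Rs,Rs]$. Then $\gamma(E)\le|\Gamma|Rs$ and $P_\rho(E)\ge P(\Gamma)\gamma([-R,R])$. By data processing,

$$
D(P_\rho)\ge P_\rho(E)\log\frac1{\gamma(E)}-\log2 .
$$

Divide by $\ell(\rho)=\log(1/s)$, let $\rho\to1$, and then let $R\to\infty$. This gives (7).

Put $p=P(\partial U)$, so that $p<\kappa$ by (7). Near each boundary point, $U$ occupies exactly one side. Dominated convergence therefore gives

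$$
\lim_{\rho\to1}P_\rho(U)=1-p/2\ge\max\{1/2,e^{-p}\}>\max\{1/3,e^{-\kappa}\}.
$$

Fix $\rho$ close to one. The law $P_\rho(\cdot\mid U)$ has finite divergence from $\gamma$. Proposition 7 thus applies to $P_\rho$, $U$ and $A_n=U^n$ at a large enough finite precision. ∎

### 4.1 Binary and Real Weights as Special Cases

At the two extreme precisions, Corollary 3 gives much better constants.

**Theorem 8.**

1. *Let $n$ and the Borel sets $U_1,\dots,U_n$ depend arbitrarily on $d$, and put $L=\sum_i\log(1/\gamma(U_i))$. Fix $\varepsilon>0$. With probability $1-e^{-\Omega(d)}$, a vector $\theta\in\Theta_1$ with $\langle g_i,\theta\rangle\in U_i$ for all $i$ exists if $L\le(\lambda_1-\varepsilon)d$, and does not exist if $L\ge(\log2+\varepsilon)d$.*
2. *For $b\in\{1,\infty\}$, every law with $\alpha D(P)<\lambda_b$ is attainable. For $b=\infty$, the constant $\lambda_\infty=1/2$ is optimal.*

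*Proof.* For part 1, apply Corollary 3 to $\prod_iU_i$. The converse is a union bound over $2^d$ vectors.

For part 2, fix an open neighborhood of $P$. By Sanov's theorem, the vectors whose empirical law lies in it have Gaussian measure at least $e^{-nD(P)-o(n)}$. Corollary 3 applies.

For optimality, take $P=N(\mu,1)$. Then $D(P_\rho)=\rho^2\mu^2/2$, so $\Psi_\infty(P)=\mu^2=2D(P)$. Lemma 5 excludes $P$ when $\alpha D(P)>1/2$. ∎

The two thresholds in part 1 differ by the factor $\log2/\lambda_1<3.43$, which is numerically about $2.38$. The sets $U_i$ need not contain any interval.

Several earlier phenomena can also be read from (1).

- Since $\Psi_\infty(P)=0$ only for $P=\gamma$, the Gaussian is the only law attainable at all densities. This agrees with Diaconis and Freedman (1984).
- By (7), the atoms of an attainable law have total mass at most $1/\alpha$. This agrees with the information-dimension bound of Montanari and Zhou (2022).
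- If $Q$ has second moment $M$, convexity gives $D(Q_\rho)\le\ell(\rho)+\rho^2(M-1)/2$. Hence $\Psi_\infty((1-p)\gamma+pQ)\le p\max\{1,M\}$. This yields attainable Gaussian mixtures like those of Bickel et al. (2018).

### 4.2 Negative Margins at Finite Precision

**Corollary 9.** *For $k\ge2$ and every $b$, the capacity of the constraint $U=[-k,\infty)$ is within absolute constant factors of $\min\{b,\log k\}/\Phi(-k)$.*

*Proof.* Put $p=\Phi(-k)\le e^{-k^2/2}$. By Theorem 4, it suffices to show that $\Psi_b(U)$ has order $p/\min\{b,\log k\}$.

For the upper estimate, take $P=\gamma(\cdot\mid U)$, which has $D(P)\le2p$. Let $\rho_0^2=1-1/k$. Bounding KL by $\chi^2$ and using hypercontractivity,

$$
D(P_{\rho_0})\le4\|T_{\rho_0}\mathbf 1_{U^c}\|_2^2\le4p^{2/(1+\rho_0^2)}\le4pe^{-k/4}.
$$

For $\rho\le\rho_0$, entropy contraction and $\ell(\rho)\ge\rho^2/2$ give $D(P_\rho)/\ell(\rho)\le16pe^{-k/4}$. For $\rho>\rho_0$, this ratio is at most $4p/\log k$. Now apply (2).

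For the lower estimate, let $P$ be any law on $U$. Take $\sqrt{1-\rho^2}=1/(2k^2)$ and $E=(-\infty,-k-1/k]$. Then $P_\rho(E)\le\Phi(-2k)\le\gamma(E)/2$. Jensen's inequality on $E$ gives $D(P_\rho)\ge\mathrm{ent}(1/2)\gamma(E)$. By the Mills ratio bounds, $\gamma(E)$ is at least an absolute constant times $p$. Finally, $\ell(\rho)\le3\log k$. ∎

Thus capacity grows linearly with the number of bits until that number reaches order $\log k$. For $b=\infty$ we recover the order found by Montanari et al. (2024).

## 5 Conclusion

We determined the capacity of a perceptron with Gaussian inputs up to an absolute constant, uniformly over constraints and weight precisions. Within that constant, a margin distribution is attainable exactly when the weights have enough entropy to produce it at every resolution.

The results do not give exact thresholds for general constraints, and the proofs give no efficient algorithm. The best binary constant in Corollary 3 lies between $\mathsf P_*^2/2$ and $1/\pi$, and we do not know its value. Non-Gaussian inputs and layers with several neurons also remain open.

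## Appendix A. Gaussian Comparison

The Hessian identity below is due to Neeman (2014). We use it in a martingale argument in the style of Barthe and Maurey (2000).

*Proof of Lemma 1.* For $v\in[0,1]^N$, put $J(v)=\mathbb P(\Phi(Y_i)\le v_i\text{ for all }i)$. This function is 1-Lipschitz in each coordinate and equals $\prod_iv_i$ on $\{0,1\}^N$. By approximating indicators in $L^1(\gamma_n)$, it suffices to prove

$$
\mathbb EJ\big(f_1(X_1),\dots,f_N(X_N)\big)\le J\big(\mathbb Ef_1(X_1),\dots,\mathbb Ef_N(X_N)\big) \tag{8}
$$

for smooth $f_i$ with bounded derivatives and values in a compact subset of $(0,1)$.

We may assume that $\Sigma$ is positive definite. Otherwise, replace each $X_i$ by $\sqrt{1-\varepsilon}X_i+\sqrt\varepsilon X_i'$, with independent standard Gaussian $X_i'$, and do the same to the $Y_i$. This preserves the hypothesis. As $\varepsilon\to0$, the corresponding functions $J$ converge pointwise, and hence uniformly by the Lipschitz bound. So (8) passes to the limit.

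Let $R$ be the joint distribution function of $Y$, and let $\varphi=\Phi'$. The variables $Y_j-\Sigma_{ij}Y_i$ are independent of $Y_i$, so

$$
\partial_iR(z)=\varphi(z_i)\,\mathbb P\big(Y_j-\Sigma_{ij}Y_i\le z_j-\Sigma_{ij}z_i\ \text{for all }j\ne i\big).
$$

Differentiating again gives

$$
\partial_{ij}R\ge0\quad(i\ne j),\qquad
\partial_{ii}R=-z_i\partial_iR-\sum_{j\ne i}\Sigma_{ij}\partial_{ij}R .
$$

We have $J(v)=R(z)$ with $z_i=\Phi^{-1}(v_i)$. By the chain rule,

$$
\partial_{ij}J=\frac{\partial_{ij}R}{\varphi(z_i)\varphi(z_j)}\quad(i\ne j),\qquad
\partial_{ii}J=-\frac1{\varphi(z_i)^2}\sum_{j\ne i}\Sigma_{ij}\partial_{ij}R .
$$

Let $(X_1(t),\dots,X_N(t))$ be a Brownian motion whose law at time one is that of $(X_1,\dots,X_N)$. Put $F_i(t,x)=\mathbb Ef_i(x+\sqrt{1-t}\,\xi)$ with $\xi\sim\gamma_n$. Then $v_i(t)=F_i(t,X_i(t))$ is a martingale.

Write $z_i=\Phi^{-1}(v_i(t))$ and $a_i=\nabla F_i(t,X_i(t))/\varphi(z_i)$. By Itô's formula, the drift of $J(v(t))$ is

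$$
\frac12\sum_{i<j}\partial_{ij}R(z)\,\Big(2c_{ij}\langle a_i,a_j\rangle-\Sigma_{ij}\big(\|a_i\|^2+\|a_j\|^2\big)\Big).
$$

Each term is nonpositive because $|c_{ij}|\le\Sigma_{ij}$. Thus $J(v(t))$ is a bounded supermartingale. Comparing times zero and one gives (8). ∎

## Appendix B. Reweighting

*Proof of Lemma 6.* Put

$$
\tau=\sqrt{1-\beta},\qquad \eta=\beta/16,\qquad s=\eta\beta=\sqrt{1-\rho^2}.
$$

We use three elementary inequalities:

- $\mathrm{ent}(x)\ge(x-1)^2/4$ for $0\le x\le2$;
- $\mathrm{ent}(x)\ge1/4$ for $x\ge2$;
- $\mathrm{ent}(x)\ge x\log_+(x/e)$ for $x\ge0$.

**Step 1: Choosing $w$.** Let $h=T_\rho P$, $\omega=\min\{1,e/h\}$ and $w=T_\rho\omega$. By Jensen's inequality,

$$
\int\log\frac1w\,dP\le\int\log\frac1\omega\,dP_\rho=\int h\log_+(h/e)\,d\gamma\le H .
$$

**Step 2: Decomposing $wP$.** Define $\nu_x(dy)=\omega(x)K_\rho(x,y)P(dy)$. Then $wP=\int\nu_x\,\gamma(dx)$, and $\nu_x$ has mass $\omega(x)h(x)\le e$. The formula for $K_\rho$ gives

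$$
\int e^{(x-\rho y)^2/(2s^2)}\,\nu_x(dy)\le s^{-1}e^{x^2/2}.
$$

Hölder's inequality with exponent $1/s$ now yields

$$
\int e^{(x-\rho y)^2/(2s)}\,\nu_x(dy)\le e^{1-s}s^{-s}e^{sx^2/2}\le4e^{\eta x^2/2}. \tag{9}
$$

**Step 3: A pointwise bound.** Let $F=T_{\tau\rho}(wP)$ and $\sigma^2=1-\tau^2\rho^2$. Since $\sigma^2\ge\beta$, we have $\eta\sigma^2\ge s$. Also,

$$
(z-\tau\rho y)^2\ge(1-\eta)(z-\tau x)^2-\frac{(x-\rho y)^2}\eta .
$$

Insert this in $F(z)=\iint K_{\tau\rho}(z,y)\,\nu_x(dy)\,\gamma(dx)$ and use (9). This gives

$$
F(z)\le\frac{4e^{z^2/2}}{\sigma}\int\exp\Big(-\frac{1-\eta}2\Big[\frac{(z-\tau x)^2}{\sigma^2}+x^2\Big]\Big)\frac{dx}{\sqrt{2\pi}}
=\frac{4}{\sqrt{(1-\eta)v}}\exp\Big(\frac{z^2}2\Big(1-\frac{1-\eta}v\Big)\Big),
$$

where $v=\tau^2+\sigma^2=1+\tau^2s^2\in[1,1+\eta]$. Therefore $F(z)\le5e^{\eta z^2}$.

Let $p=(4-2\beta)/\beta$, so that $\frac1{1+\tau^2}=\frac12+\frac1p$. Since $2\eta p\le1/2$,

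$$
\|F\|_p\le5\cdot2^{1/(2p)}\le6. \tag{10}
$$

**Step 4: The $L^2$ bound.** Let $\overline F=T_{\tau\rho}P$. Then $F\le\overline F$, and $\int\mathrm{ent}(\overline F)\,d\gamma\le H$ by entropy contraction. Put

$$
B=\{\overline F>2\},\qquad F_1=(\overline F-1)\mathbf 1_{B^c},\qquad F_2=(F-1)_+\mathbf 1_B .
$$

We have $\gamma(B)\le4H$ and $\|F_1\|_2\le2\sqrt H$. By hypercontractivity, Hölder's inequality and (10),

$$
\|T_\tau F_2\|_2\le\|F\mathbf 1_B\|_{1+\tau^2}\le\|F\|_p\,\gamma(B)^{1/2}\le12\sqrt H .
$$

Moreover, $0\le F\le1+F_1+F_2\le\overline F$. In particular, $\int(F_1+F_2)\,d\gamma\le0$. It follows that

$$
\|T_\tau F\|_2^2\le\|1+T_\tau(F_1+F_2)\|_2^2\le1+(14\sqrt H)^2 .
$$

Finally, $T_\tau F=T_{\tau^2\rho}(wP)$ and $\tau^4\rho^2\ge1-3\beta$. Further smoothing does not increase the $L^2$ norm, so the bound holds for all $q\le1-3\beta$. ∎

## Appendix C. Upper Bounds

The averaging over a cap below is the usual PAC-Bayesian device (Catoni, 2007).

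*Proof of Lemma 5.* By the Donsker–Varadhan formula, $D(Q)$ is the supremum of $\int\psi\,dQ$ over bounded Lipschitz $\psi$ with $\int e^\psi d\gamma=1$. For such a function, put $L(\theta)=\sum_i\psi(\langle g_i,\theta\rangle)$. Then $\mathbb Ee^{L(\theta)}=1$ for every unit vector $\theta$. By (1) and (2), one of two cases holds.

**Case 1: $b<\infty$ and $\alpha D(P)>b\log2$.** Choose $\psi$ with $\alpha\int\psi\,dP>b\log2$. By Markov's inequality and a union bound, with probability at least $1-1/d$,

$$
L(\theta)\le bd\log2+\log d\qquad\text{for all }\theta\in\Theta_b .
$$

So $\int\psi\,d\widehat P_\theta\le(b\log2)/\alpha+o(1)$ uniformly in $\theta$. This excludes $P$.

**Case 2: $\alpha D(P_\rho)>\ell(\rho)$ for some $\rho$.** Choose $\psi$ with $\alpha\int\psi\,dP_\rho>\ell(\rho)$. Let $\mu$ be the uniform probability measure on the sphere. With high probability,

$$
\int e^{L}\,d\mu\le d,\qquad \|G\|_{\rm op}=O(\sqrt d),\qquad \max_i\big|\|g_i\|/\sqrt d-1\big|\le d^{-1/3}.
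$$

Fix a matrix $G$ with these properties and a unit vector $\theta$. The cap $\{\theta':\langle\theta,\theta'\rangle\ge\rho\}$ has measure $e^{-d\ell(\rho)+o(d)}$. If $\theta'$ is uniform on this cap, Jensen's inequality gives

$$
\mathbb E_{\theta'}L(\theta')\le d\,\ell(\rho)+o(d). \tag{11}
$$

Write $\theta'=q\theta+\sqrt{1-q^2}\,u$. Here $q\to\rho$ in probability, and $u$ is an independent uniform unit vector in $\theta^\perp$. Realize $u$ as the normalized projection of $\xi\sim\gamma_d$ onto $\theta^\perp$, and set $\theta''=\rho\theta+\sqrt{1-\rho^2}\,\xi/\sqrt d$. Then $\mathbb E\|\theta'-\theta''\|=o(1)$, and this error does not depend on $\theta$.

The Lipschitz constant of $L$ on $\mathbb R^d$ is at most $\mathrm{Lip}(\psi)\sqrt n\,\|G\|_{\rm op}=O(d)$. So replacing $\theta'$ by $\theta''$ in (11) costs $o(d)$. Since $\langle g_i,\xi\rangle/\sqrt d\sim N(0,\|g_i\|^2/d)$,

$$
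\mathbb E_\xi L(\theta'')=\sum_iT_\rho\psi(\langle g_i,\theta\rangle)+o(d).
$$

Therefore $\int T_\rho\psi\,d\widehat P_\theta\le\ell(\rho)/\alpha+o(1)$, uniformly over the sphere. The function $T_\rho\psi$ is bounded and continuous, and $\int T_\rho\psi\,dP=\int\psi\,dP_\rho>\ell(\rho)/\alpha$. Hence $P$ is excluded. ∎
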